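# Selecting Concepts Before Test-Time Intervention in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept-based agent commits to its concepts before it knows which of them a user will correct. Raman, Milani and Fang (2026) show that, under two assumptions on how concept sets are ranked, a single set of $k$ concepts is the best such set for every intervention. We drop these assumptions and ask how many concepts must be selected in advance to match the best $k$ chosen in hindsight. In our model, returns lie in $[0,1]$, predictors err independently with a fixed accuracy strictly between $1/2$ and $1$, and the policy is told which concepts were corrected.

When each concept is corrected independently with a fixed probability $\alpha\in(0,1)$, the worst-case answer is $\kappa_\alpha^{k+o(k)}$, where $\kappa_\alpha=\alpha^{-1}(1-\alpha)^{-(1-\alpha)/\alpha}$. At $\alpha=1/2$ this is $4^{k+o(k)}$. Above the threshold, some selection has vanishing expected regret in every MDP. Below it, there is a two-action MDP in which every selection earns $o(1)$ while the best $k$ concepts earn $1-o(1)$.

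When the guarantee must hold for every intervention, a two-step MDP forces memoryless policies to keep the entire bank or suffer constant regret, even for $k=1$. One-step problems differ: for a fixed number of actions and a small fixed tolerance, $2^{\Theta(k)}$ concepts are sufficient and worst-case necessary, whatever the size of the bank.

## 1 Introduction

Concept-based models choose actions from predictions of human-understandable concepts (Koh et al., 2020). One reason to use them is that a user can correct those predictions at test time. A correction helps only if the corrected concept was selected, and selection takes place before the user acts.

Raman et al. (2026) formalize concept selection in reinforcement learning and give a guarantee for this situation. Their decision-relevant selection (DRS) algorithm, in its exact form, chooses $k$ concepts of minimum abstraction error. Under two assumptions, this set is at least as good as any other $k$ concepts, no matter which concepts are corrected. One assumption is that lowering accuracies never changes the ranking of concept sets. It can fail even when errors are independent (Example 3.1).

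In this work, we determine how far the guarantee can be made unconditional. We keep its benchmark, the best $k$ concepts for the realized intervention, and allow the selection to be larger than $k$. The table gives the worst-case number of concepts needed to come within a small constant of the benchmark. Accuracy and the number of actions are fixed.

| Intervention | Environment | Concepts needed |
|---|---|---|
| Arbitrary | Satisfies the assumptions of Raman et al. | $k$ (their result) |
| Random, rate $\alpha$ | Any MDP | $\kappa_\alpha^{k+o(k)}$ (Theorem 4.5) |
| Arbitrary | Two steps, memoryless policies | The entire bank (Theorem 5.1) |
| Arbitrary | One step | $2^{\Theta(k)}$ (Theorem 5.2) |

The lower bounds apply to every concept set, so more data or computation cannot avoid them. The upper bounds do not depend on the number of states or on the size of the bank.

**Contributions:** We (i) determine the tradeoff between selection size and regret under independent random interventions, up to factors polynomial in $k$; (ii) deduce a sharp threshold at $\kappa_\alpha^{k+o(k)}$; (iii) show that no bound independent of the bank holds for arbitrary interventions in sequential problems; and (iv) prove such a bound for one-step problems, through an inequality that compares conditioning on a noisy concept with conditioning on its true value.

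## 2 Preliminaries

**Reinforcement Learning.** We consider finite Markov decision processes (MDPs) with states $\mathcal S$, actions $\mathcal A$ and a fixed initial distribution. The return of every trajectory, discounted or not, lies in $[0,1]$. Our lower bounds use episodic, undiscounted MDPs with two actions.

**Concept-Based Models.** A bank consists of $K$ binary functions $c_1,\dots,c_K$ of the state, and a selection is a set $\mathbf c\subseteq[K]$. At every step, the predictor of each selected concept reports the true value with probability $\delta\in(1/2,1)$ and the opposite value otherwise. Errors are independent across concepts and steps. We write
$$\theta=2\delta-1.$$
As in Raman et al., a policy is a possibly stochastic map from the current predictions to an action. We call such policies memoryless.

**Test-Time Intervention.** An intervention is a set $I\subseteq[K]$ of concepts whose accuracy is raised to $1$ for the whole episode. Let $J(\mathbf c,I)$ be the supremum of the expected return over policies on $\mathbf c$, given $I$. This quantity depends on $I$ only through $I\cap\mathbf c$. It is nondecreasing in both arguments, because a policy can ignore a concept or add noise to it.

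The abstraction error of $\mathbf c$ is the largest difference in action values between two states that agree on $\mathbf c$. The guarantee we study is the following.

**Theorem 2.1** (Raman et al., 2026, Section 3.3). *Assume that:*

1. *if one concept set is at least as good as another at some vector of accuracies, it remains so at every coordinatewise smaller vector;*
2. *at perfect accuracy, a set with no larger abstraction error is at least as good.*

*Let $\mathbf c$ minimize abstraction error among sets of size at most $k$. Then $J(\mathbf c,I)\ge J(\mathbf b,I)$ for every $I$ and every $|\mathbf b|\le k$.*

## 3 Selecting Concepts Before Intervention

We first show that the best selection can depend on the intervention, and then define our objective.

**Example 3.1.** Write concept values and the two actions as signs. The initial state is a uniform $x\in\{\pm1\}^K$, in which concept $j$ equals $x_j$. Action $a$ leads to the state $(x,a)$, in which concept $j$ equals $-x_j$. The agent acts once more and earns $1$ if its two actions differ, and $0$ otherwise.

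An agent that copies any one corrected concept earns $1$. An agent with only uncorrected concepts earns at most $\delta^2+(1-\delta)^2$, however many it has (Theorem 5.1).

In this example, $\{1\}$ and $\{2\}$ have the same abstraction error and tie at perfect accuracy. Lowering the accuracy of concept $1$ makes $\{1\}$ strictly worse. Raman et al. name independent errors as a sufficient condition for their first assumption, and the example shows that independence alone is not enough.

**Objective.** We measure a selection of any size against the best $k$ concepts in hindsight.

**Definition 3.2 (Intervention Regret).** For $k\ge1$, let
$$\mathrm{OPT}_k(I)=\max_{|\mathbf b|\le k}J(\mathbf b,I),\qquad \mathrm{Reg}_k(\mathbf c,I)=\mathrm{OPT}_k(I)-J(\mathbf c,I).$$

Theorem 2.1 gives zero regret with $|\mathbf c|=k$. We ask how large $\mathbf c$ must be for the regret to be small without its assumptions.

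Our upper bounds use the fact that the policy may depend on $I$. Our lower bounds also apply when the policy on $\mathbf c$ is frozen before the intervention, since such a policy earns at most $J(\mathbf c,I)$.

## 4 Selection with Random Interventions

The main intervention experiments of Raman et al. correct a random half of the concepts. We model this by placing each concept in $I$ independently with probability $\alpha\in(0,1)$, and write $\Pr_\alpha$ for the resulting law. For an integer $m\ge k/\alpha$, let
$$p_m=\binom mk\alpha^k(1-\alpha)^{m-k}.$$
We show that regret about $p_m$ costs about $\binom mk$ concepts.

### 4.1 Performance Guarantees

**Theorem 4.1.** *For every MDP, every bank and every integer $m\ge k/\alpha$, there is a selection with*
$$|\mathbf c|\le 3k^{3/2}\binom mk$$
*that contains a set attaining $\mathrm{OPT}_k(I)$ with probability at least $1-3\sqrt k\,p_m$. In particular, $\mathbb E[\mathrm{Reg}_k(\mathbf c,I)]\le3\sqrt k\,p_m$.*

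We prove this by listing all interventions of size at most $k$ in decreasing order of value. The first listed set contained in $I$ determines a best selection. The next lemma shows that this set is concentrated on few possibilities. All proofs are in Appendix A.

**Lemma 4.2.** *Let $T_1,T_2,\dots$ be a finite list of subsets of $[K]$, each of size at most $k$. Let $w_i$ be the probability under $\Pr_\alpha$ that $T_i$ is the first listed set contained in $I$. For every $\lambda\in(0,1]$,*
$$\sum_i w_i^\lambda\le\left(\frac{\alpha^\lambda}{1-(1-\alpha)^\lambda}\right)^k.$$
*For each $k$, $\alpha$ and $\lambda$, no smaller bound holds for all $K$.*

Intuitively, the least predictable choice is to take the first $k$ corrected concepts in a fixed order.

### 4.2 Limits Under Random Interventions

Our lower bounds use MDPs in which the agent must name a group of concepts and then show that it can read all of them. A *team family* is a nonempty family $\mathcal F$ of $k$-subsets of $[K]$, called teams, in which each team has a designated *private* member that belongs to no other team.

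**Lemma 4.3.** *For every team family $\mathcal F$ and every $\xi\in(0,1)$, there are a two-action MDP and a bank indexed by $[K]$ such that:*

- *if $\mathbf c\cap I$ contains a team, then $J(\mathbf c,I)=1$;*
- *otherwise every policy on $\mathbf c$ earns at most $\xi$, even if it remembers its whole history.*

*The horizon is $\lceil\log_2|\mathcal F|\rceil+k\lceil\log\xi/\log\delta\rceil$.*

Disjoint teams would force only about $\alpha^{-k}$ teams to be selected, which is $2^k$ at $\alpha=1/2$. Heavily overlapping teams force more, and match Theorem 4.1.

**Theorem 4.4.** *For every integer $m\ge k/\alpha$, there are a two-action MDP and a bank in which*
$$|\mathbf c|\le\frac1{12}\binom mk\quad\Longrightarrow\quad\mathbb E[\mathrm{Reg}_k(\mathbf c,I)]\ge\frac{p_m}{12}.$$
*This holds even if the policy on $\mathbf c$ has memory.*

Theorems 4.1 and 4.4 differ by a factor $O(k^{3/2})$ in size and $O(\sqrt k)$ in regret, uniformly in $\alpha$ and $m$.

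### 4.3 A Sharp Threshold

For large $k$, the worst-case regret falls from nearly $1$ to nearly $0$ within a subexponential range of sizes.

**Theorem 4.5.** *Fix $\alpha\in(0,1)$ and $\delta\in(1/2,1)$, and let $\kappa_\alpha=\alpha^{-1}(1-\alpha)^{-(1-\alpha)/\alpha}$. As $k\to\infty$:*

*(a) Every MDP and bank admit a selection of size at most $\kappa_\alpha^k\,e^{k^{3/4}}$ with expected regret at most $e^{-\Omega(k^{1/3})}$.*

*(b) There are a two-action MDP of horizon $O(k\log k)$ and a bank for which $\mathbb E[\mathrm{OPT}_k(I)]=1-o(1)$, while every selection of size at most $\kappa_\alpha^k\,e^{-k^{3/4}}$ has expected return $o(1)$, even with memory.*

The threshold does not depend on $\delta$. More accurate predictors only lengthen the horizon of the example.

## 5 Selection with Arbitrary Interventions

Theorem 2.1 holds for every intervention. We now ask for the same uniformity, and find that sequential and one-step problems behave differently.

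### 5.1 Limits in Sequential Problems

**Theorem 5.1.** *Let $K\ge1$.*

*(a) In the two-step MDP of Example 3.1, with memoryless policies, every selection $\mathbf c$ and every nonempty $I$ disjoint from it satisfy*
$$\mathrm{Reg}_1(\mathbf c,I)\ge2\delta(1-\delta).$$

*(b) For every $\xi\in(0,1)$, there is a two-action MDP with $K$ concepts and horizon $\lceil\log_2K\rceil+\lceil\log\xi/\log\delta\rceil$ in which all such pairs have regret at least $1-\xi$, even if the policy on $\mathbf c$ has memory.*

Thus a selection that omits even one concept has constant regret under some intervention. If interventions must correct exactly $\alpha K$ concepts, the theorem applies to every selection of size at most $(1-\alpha)K$.

### 5.2 Guarantees in One-Step Problems

In a one-step problem, a state $s$ is drawn, the agent acts once, and it receives $R(s,a)\in[0,1]$. This includes supervised classification with concepts. The true concept values may depend on each other and on the rewards in any way. Define
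$$u=\sqrt\delta+\sqrt{1-\delta},\qquad v=2\sqrt{\delta(1-\delta)},\qquad\Lambda=\frac{u+v}{\theta}.$$

**Theorem 5.2.** *(a) For every $\eta>0$, every one-step problem and bank admit a selection with*
$$|\mathbf c|\le\frac{k\,|\mathcal A|\,\Lambda^{4k}}{4\eta^4}$$
*such that $\mathrm{Reg}_k(\mathbf c,I)\le\eta$ for all $I$ simultaneously.*

*(b) There are a one-step problem with two actions and a bank in which every selection with $|\mathbf c|<k\lfloor\theta^{-2k}/4\rfloor$ has $\mathrm{Reg}_k(\mathbf c,I)\ge1/5$ for some $I$.*

The selection in (a) is greedy: it adds up to $k$ concepts at a time for as long as they improve the prediction of rewards. The difficulty is that an omitted concept can be useless next to noisy predictions and become useful once they are corrected. We therefore run the greedy procedure on predictions that are degraded further.

The *masked prediction* of a sign $X$ is its noisy prediction, replaced by $0$ with probability $v/(u+v)$. For random vectors $U$ and $V$, let $\operatorname{Cov}(U,V)$ denote the cross-covariance matrix.

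**Lemma 5.3.** *Let $(X,U,V,W)$ have any finitely supported law, where $X$ is a sign and $U,V$ are vectors. Let $Y$ be a masked prediction of $X$, and let $Z$ be either $X$ or a noisy prediction of $X$. Assume that the noise and masking are independent of $(X,U,V,W)$. For every norm on matrices,*
$$\mathbb E\,\|\operatorname{Cov}(U,V\mid Z,W)\|^{1/2}\le\Lambda\;\mathbb E\,\|\operatorname{Cov}(U,V\mid Y,W)\|^{1/2}.$$

Intuitively, the unnormalized covariance is a quadratic function of the evidence about $X$. A noisy prediction evaluates this quadratic at two points. Masking supplies a third, which determines it.

## 6 Related Work

**Concept Selection and Intervention.** The closest work is Raman et al. (2026), from which we take the selection problem, the independent noise model and the benchmark. Their adversarial-noise lemma lets an adversary choose the states on which predictors fail. Our lower bounds use only independent noise. Work on concept bottleneck models studies which concepts to correct (Shin et al., 2023), how to train for corrections (Espinosa Zarlenga et al., 2023), and when corrections harm a trained model (Verghese et al., 2026). Bhargav et al. (2024) and Konsta et al. (2024) prove computational hardness for choosing sensors in MDPs. Our lower bounds instead show that no good small selection exists.

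**Decision List Compression.** Improving on Gopalan et al. (2013), Lovett, Wu and Zhang (2020) show that $(2+\frac1k\log\frac1\eta)^{O(k)}$ rules of a width-$k$ decision list approximate it within $\eta$ under the uniform distribution. Their bound is optimal up to the unspecified constant in the exponent. Combined with the first step of our proof of Theorem 4.1, it would give a bound of that form at $\alpha=1/2$.

We follow their strategy of keeping the most frequently used rules, and our teams add private members to their threshold example. Our lists have no negated variables, so they are positive in the terminology of Filmus and Minzer (2026). For such lists, Lemma 4.2 gives the exact exponent at every bias. It combines a classical inequality for monotone events (Grimmett, 1999, Theorem 2.38) with the device of summing disjoint events under a freely chosen bias, as in Tuza (1987).

**Selection Under Uncertainty.** Goemans and Vondrák (2006) cover the minimum spanning tree of a random subgraph by a small fixed edge set, and Drygala et al. (2025) study portfolios of solutions for a random objective. Section 4 asks a question of this kind for concept sets.

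**Noise and Conditioning.** The calculation behind Theorem 5.1(a) is the maximal correlation bound of Witsenhausen (1975). The variance potential in Theorem 5.2(a) comes from correlation rounding (Barak et al., 2011), and the example in (b) uses standard parity secret sharing. The potential argument controls covariances only under the observations used to run it. Lemma 5.3 extends this control to the observations available after an intervention.

## 7 Discussion and Conclusion

A selection that competes with the best $k$ concepts after intervention may need to be much larger than $k$. For random interventions we identified the exact exponential rate. For arbitrary interventions, a bound independent of the bank exists for one step and fails for memoryless policies at two. A guarantee with only $k$ concepts, such as Theorem 2.1, must therefore rest on structure in the environment beyond independent prediction errors.

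These are worst-case results, and they do not conflict with the empirical performance of DRS. The exponential lower bounds necessarily use banks of size exponential in $k$, and the upper bounds do not come with efficient algorithms for large $k$. The bases $\theta^{-2}$ and $\Lambda^4$ in Theorem 5.2 both tend to $1$ as $\delta\to1$, but they do not match. The exact base for one-step problems remains open.

## A Proofs

### Proof of Lemma 4.2

Let $q=1-\alpha$ and $\beta=1-q^\lambda$, so that $0<\beta\le\alpha\le\alpha^\lambda$. We first recall the proof of the classical inequality
$$\Pr\nolimits_\beta[\mathcal D]\ge\Pr\nolimits_\alpha[\mathcal D]^\lambda\tag{1}$$
for a family $\mathcal D$ that is closed under taking subsets.

We use induction on the ground set. If it is empty, both sides are $0$ or both are $1$. Otherwise, let $a$ and $b$ be the $\Pr_\alpha$-probabilities of $\mathcal D$ given that the last element is absent and present, respectively. Then $a\ge b$. By induction,
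$$\Pr\nolimits_\beta[\mathcal D]\ge q^\lambda a^\lambda+(1-q^\lambda)b^\lambda=b^\lambda+(qa)^\lambda-(qb)^\lambda.$$
Since $x\mapsto x^\lambda$ is concave and $qb\le b$,
$$(qa)^\lambda-(qb)^\lambda\ge\bigl(b+q(a-b)\bigr)^\lambda-b^\lambda.$$
As $b+q(a-b)=\Pr_\alpha[\mathcal D]$, this proves (1).

Now let $\mathcal D_i$ consist of the sets $D\subseteq[K]\setminus T_i$ for which $D\cup T_i$ contains no earlier member of the list. This family is closed under taking subsets, and $w_i=\alpha^{|T_i|}\Pr_\alpha[\mathcal D_i]$. By (1) and $\alpha^\lambda/\beta\ge1$,
$$w_i^\lambda\le\alpha^{\lambda|T_i|}\Pr\nolimits_\beta[\mathcal D_i]\le\left(\frac{\alpha^\lambda}{\beta}\right)^k\beta^{|T_i|}\Pr\nolimits_\beta[\mathcal D_i].$$
The quantity $\beta^{|T_i|}\Pr_\beta[\mathcal D_i]$ is the $\Pr_\beta$-probability that $T_i$ is the first listed set contained in $I$. These events are disjoint, so summing over $i$ gives the bound.

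For sharpness, list all $k$-subsets of $[K]$ lexicographically. The first one contained in $I$ consists of the $k$ smallest elements of $I$. A set with $g_j$ unused indices immediately before its $j$th element has probability $\prod_j\alpha q^{g_j}$. As $K\to\infty$,
$$\sum_iw_i^\lambda\longrightarrow\Bigl(\sum_{g\ge0}\alpha^\lambda q^{\lambda g}\Bigr)^k=\left(\frac{\alpha^\lambda}{\beta}\right)^k.\qquad\square$$

### Proof of Theorem 4.1

For each $T\subseteq[K]$ with $|T|\le k$, fix a set $\mathbf b_T$ of size at most $k$ that attains $\mathrm{OPT}_k(T)$. List these sets $T$, including the empty set, in nonincreasing order of $\mathrm{OPT}_k(T)$.

Given $I$, let $T$ be the first listed subset of $I$, and let $\mathbf b$ attain $\mathrm{OPT}_k(I)$. The set $\mathbf b\cap I$ is also a listed subset of $I$, so
$$\mathrm{OPT}_k(I)=J(\mathbf b,\mathbf b\cap I)\le\mathrm{OPT}_k(\mathbf b\cap I)\le J(\mathbf b_T,T)\le J(\mathbf b_T,I).$$
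Hence $\mathbf b_T$ attains $\mathrm{OPT}_k(I)$.

Let $\beta=k/m\le\alpha$, and choose $\lambda\in(0,1]$ with $(1-\alpha)^\lambda=1-\beta$. Put $t=\alpha^k(1-\alpha)^{m-k}$, so that $t^\lambda=\alpha^{\lambda k}(1-\beta)^{m-k}$. Lemma 4.2 gives
$$\sum_i(w_i/t)^\lambda\le\beta^{-k}(1-\beta)^{-(m-k)}\le3\sqrt k\binom mk.\tag{2}$$
The last step uses the standard estimate $\binom mk\beta^k(1-\beta)^{m-k}\ge(8m\beta(1-\beta))^{-1/2}$, valid for $\beta=k/m\in(0,1)$ (Cover and Thomas, 2006, Lemma 17.5.1).

Let $\mathbf c$ be the union of the sets $\mathbf b_{T_i}$ with $w_i\ge t$. By (2), there are at most $3\sqrt k\binom mk$ such indices, which gives the size bound. Every other index has $w_i\le t(w_i/t)^\lambda$. By (2) again, the other indices have total probability at most $3\sqrt k\binom mk t=3\sqrt k\,p_m$. The regret is at most $1$ on that event and at most $0$ outside it. $\square$

### Proof of Lemma 4.3

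Let $d=\lceil\log_2|\mathcal F|\rceil$ and $L=\lceil\log\xi/\log\delta\rceil$. Give each team a distinct name in $\{0,1\}^d$. The actions are $0$ and $1$, and an episode has two phases.

*Naming.* During the first $d$ steps, the state is the string of actions taken so far. At step $t$, the private member of each team equals the $t$th bit of that team's name. All other concepts equal $0$. If the $d$ actions do not spell a name, the episode ends with return $0$.

*Testing.* Each member $j$ of the named team is tested $L$ times, in a fixed order. The state records the team, the number of completed tests, and a fresh fair bit. Concept $j$ equals this bit, and all other concepts equal $0$. An action different from the bit ends the episode with return $0$. Passing all $kL$ tests gives return $1$.

Suppose a team $F$ lies in $\mathbf c\cap I$. Consider the memoryless policy that plays the OR of the concepts in $F$. Since $F$ contains no other team's private member, this policy spells the name of $F$. It then passes every test.

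Otherwise, whichever team is named has a member $j$ that is unselected or uncorrected. In a test of $j$, the fresh bit is independent of the past, and the agent sees at most one noisy prediction of it. Given any history, the test is passed with probability at most $\delta$. The expected return is therefore at most $\delta^L\le\xi$. $\square$

We use two consequences below. First, a selection $\mathbf c$ contains at most $|\mathbf c|$ teams, because private members are distinct. Second,
$$\mathrm{Reg}_k(\mathbf c,I)\ge\mathbf 1[I\text{ contains a team but }\mathbf c\cap I\text{ does not}]-\xi.\tag{3}$$

### Proof of Theorem 4.4

Define a team family $\mathcal F(n,r)$ as follows. The bank has $n$ *shared* concepts. For each set $P$ of $k-1$ shared concepts, it has $r$ further concepts reserved for $P$. A team consists of some $P$ together with one concept reserved for $P$, which is its private member.

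Take $r=\lfloor m/k\rfloor$ and $n=m-r\ge k-1$. The number of teams is $N=r\binom{m-r}{k-1}$, and
$$\frac{N}{\binom mk}=\frac{rk}{m}\prod_{i=0}^{k-2}\left(1-\frac{r-1}{m-1-i}\right).$$
Here $rk/m\ge1/2$. Each of the $k-1$ factors is at least $1-1/k$, because $k(r-1)\le m-k$. Thus $N\ge\binom mk/(2e)$.

For a team $F=P\cup\{y\}$, let $E_F$ be the event that the corrected shared concepts are exactly $P$, and that $y$ is the only corrected concept reserved for $P$. This event fixes the status of $n+r=m$ concepts, of which $k$ are corrected. Its probability is $\alpha^k(1-\alpha)^{m-k}$. On $E_F$, the only team in $I$ is $F$, so these events are disjoint.

If $|\mathbf c|\le\binom mk/12$, the number of teams not contained in $\mathbf c$ is at least
$$\left(\frac1{2e}-\frac1{12}\right)\binom mk\ge\frac1{10}\binom mk.$$
Apply Lemma 4.3 with $\xi=p_m/60$. By (3), the expected regret is at least $p_m/10-p_m/60=p_m/12$. $\square$

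### Proof of Theorem 4.5

Let $m=\lceil(k+k^{2/3})/\alpha\rceil$. By the definition of $\kappa_\alpha$,
$$\alpha^k(1-\alpha)^{m-k}=\kappa_\alpha^{-k}e^{-O(k^{2/3})}.\tag{4}$$

(a) Hoeffding's inequality gives
$$p_m\le\Pr[\mathrm{Bin}(m,\alpha)\le k]\le e^{-2k^{4/3}/m}=e^{-\Omega(k^{1/3})}.$$
Since $p_m\le1$, equation (4) gives $\binom mk\le\kappa_\alpha^ke^{O(k^{2/3})}$. The claim follows from Theorem 4.1.

(b) Apply Lemma 4.3 to $\mathcal F(m,k)$ with $\xi=1/k$. There are at most $k2^m$ teams, so the horizon is $O(k\log k)$.

Let $E$ be the event that the number of corrected shared concepts lies between $k$ and $k+2k^{2/3}$. By Hoeffding's inequality, $\Pr[E]=1-o(1)$. On $E$, let $P$ consist of the first $k-1$ corrected shared concepts. With conditional probability $1-(1-\alpha)^k$, some concept reserved for $P$ is also corrected. Hence $\mathbb E[\mathrm{OPT}_k(I)]=1-o(1)$.

Now fix a team $F$ and put $\ell=\lfloor2k^{2/3}\rfloor+1$. If $F\subseteq I$ and $E$ holds, then at most $\ell$ of the $m-k+1$ shared concepts outside $F$ are corrected. There are at most $(m+1)^\ell$ possibilities for this corrected set. By (4),
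$$\Pr[F\subseteq I,\ E]\le\alpha^{k-1}(m+1)^\ell(1-\alpha)^{m-k+1-\ell}\le\kappa_\alpha^{-k}e^{O(k^{2/3}\log k)}.$$
A selection contains at most $|\mathbf c|$ teams. Its expected return, with or without memory, is therefore at most
$$\xi+\Pr[E^{c}]+|\mathbf c|\,\kappa_\alpha^{-k}e^{O(k^{2/3}\log k)}.$$
This is $o(1)$ when $|\mathbf c|\le\kappa_\alpha^ke^{-k^{3/4}}$. $\square$

### Proof of Theorem 5.1

(a) Copying a corrected concept $j$ produces the actions $x_j$ and $-x_j$, so $\mathrm{OPT}_1(I)=1$.

Consider a policy on $\mathbf c$, and let $f(z)\in[-1,1]$ be its mean action on the predictions $z\in\{\pm1\}^{\mathbf c}$. Let $z,z'$ be the predictions at the two steps, and let $a,a'$ be the actions. No selected concept is corrected. The pairs $(z_j,z'_j)$ are therefore independent across $j$, with uniform marginals and $\mathbb E[z_jz'_j]=-\theta^2$. The vector $z'$ does not depend on the first action, so the actions are independent given $(z,z')$.

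Expand $f(z)=\sum_S\hat f(S)\prod_{j\in S}z_j$. Parseval's identity gives $\sum_S\hat f(S)^2\le1$, so
$$\mathbb E[aa']=\mathbb E[f(z)f(z')]=\sum_S\hat f(S)^2(-\theta^2)^{|S|}\ge-\theta^2.$$
The expected return is $(1-\mathbb E[aa'])/2\le(1+\theta^2)/2=1-2\delta(1-\delta)$.

(b) Apply Lemma 4.3 with the $K$ singletons as teams. $\square$

### Proof of Lemma 5.3

It suffices to prove the inequality conditionally on each value of $W$, so we omit $W$. For $h\in[-1,1]$, put $L_h=1+hX$ and
$$G(h)=\mathbb E[L_h]\,\mathbb E[L_hUV^\top]-\mathbb E[L_hU]\,\mathbb E[L_hV]^\top,\qquad g(h)=\|G(h)\|^{1/2}.$$

Suppose an event $E$ satisfies $\Pr[E\mid X,U,V]=wL_h$ for a constant $w>0$. Then $\Pr[E]^2\operatorname{Cov}(U,V\mid E)=w^2G(h)$, and hence
$$\Pr[E]\,\|\operatorname{Cov}(U,V\mid E)\|^{1/2}=w\,g(h).$$
Both sides are $0$ if $E$ has probability $0$.

The events $Y=\pm1$ have $h=\pm\theta$ and $w=u/(2(u+v))$. The event $Y=0$ has $h=0$ and $w=v/(u+v)$. The right side of the lemma therefore equals
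$$\frac1\theta\left(u\,\frac{g(\theta)+g(-\theta)}2+v\,g(0)\right).\tag{5}$$

If $Z$ is a noisy prediction, the left side is $(g(\theta)+g(-\theta))/2$. This is at most (5), because $u\ge1\ge\theta$.

If $Z=X$, the left side is $(g(1)+g(-1))/2$. The entries of $G$ are polynomials in $h$ of degree at most two. Checking on $1$, $h$ and $h^2$, and using $v^2=1-\theta^2$, gives
$$\theta^2G(\pm1)=\delta\,G(\pm\theta)+(1-\delta)\,G(\mp\theta)-v^2G(0).$$
By the triangle inequality and subadditivity of the square root,
$$\theta\,g(\pm1)\le\sqrt\delta\,g(\pm\theta)+\sqrt{1-\delta}\,g(\mp\theta)+v\,g(0).$$
Averaging over the two signs bounds the left side by (5). $\square$

### Proof of Theorem 5.2

(a) Let $X_j\in\{\pm1\}$ be the true value of concept $j$, and let $R=(R_a)_{a\in\mathcal A}$ be the reward vector of the random state. Let $Y_j$ be masked predictions of the $X_j$, generated independently.

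*The selection.* Define
$$\Phi(\mathbf c)=\sum_a\operatorname{Var}\bigl(\mathbb E[R_a\mid Y_{\mathbf c}]\bigr)\in[0,|\mathcal A|/4],\qquad\zeta=\eta^4\Lambda^{-4k}.$$
Start from $\mathbf c=\emptyset$. While some set of at most $k$ new concepts increases $\Phi$ by more than $\zeta$, add that set. There are at most $|\mathcal A|/(4\zeta)$ additions, which gives the size bound.

*Bounding regret by a covariance.* Fix $I$ and a set $\mathbf b$ of size at most $k$. Put $\mathbf b_1=\mathbf b\cap\mathbf c$ and $\mathbf b_0=\mathbf b\setminus\mathbf c$. Let $Z_j$ be the prediction of concept $j$ under $I$, and let
$$W=(Z_{\mathbf b_1},Y_{\mathbf c\setminus\mathbf b_1}).$$
A policy on $\mathbf c$ can generate $W$ from its observations, by adding noise where needed and masking. The observations $Z_{\mathbf b}$ can be generated from $(X_{\mathbf b_0},W)$. Hence
$$J(\mathbf b,I)-J(\mathbf c,I)\le\mathbb E\max_a\mathbb E[R_a\mid X_{\mathbf b_0},W]-\mathbb E\max_a\mathbb E[R_a\mid W].$$

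Let $U$ be the vector of indicators $\mathbf 1[X_{\mathbf b_0}=x]$, and use the norm $\|M\|=\sum_x\max_a|M_{x,a}|$. Then
$$\|\operatorname{Cov}(U,R\mid W)\|=\mathbb E\Bigl[\max_a\bigl|\mathbb E[R_a\mid X_{\mathbf b_0},W]-\mathbb E[R_a\mid W]\bigr|\ \Big|\ W\Bigr]\le1.\tag{6}$$
It follows that
$$J(\mathbf b,I)-J(\mathbf c,I)\le\mathbb E\|\operatorname{Cov}(U,R\mid W)\|\le\mathbb E\|\operatorname{Cov}(U,R\mid W)\|^{1/2}.$$

*Masking the selected concepts.* Apply Lemma 5.3 once for each $j\in\mathbf b_1$, replacing $Z_j$ by $Y_j$ and keeping the other conditioning variables. This gives
$$J(\mathbf b,I)-J(\mathbf c,I)\le\Lambda^{|\mathbf b_1|}\,\mathbb E\|\operatorname{Cov}(U,R\mid Y_{\mathbf c})\|^{1/2}.\tag{7}$$

*Masking the omitted concepts.* Let $U'$ be the vector of indicators of the values of $Y_{\mathbf b_0}$. Let $\Gamma$ be the $3\times2$ matrix with entries $\Pr[Y_j=y\mid X_j=x]$, with rows ordered $+1,-1,0$ and columns ordered $+1,-1$. The noise and masking on $\mathbf b_0$ are independent of the state and of $Y_{\mathbf c}$, so
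$$\operatorname{Cov}(U',R\mid Y_{\mathbf c})=\Gamma^{\otimes|\mathbf b_0|}\operatorname{Cov}(U,R\mid Y_{\mathbf c}).$$
The matrix $\Gamma$ has the left inverse
$$\frac{u+v}{u\theta}\begin{pmatrix}\delta&-(1-\delta)&0\\-(1-\delta)&\delta&0\end{pmatrix},$$
whose absolute column sums are at most $\Lambda$. Multiplication on the left increases our norm by at most the largest absolute column sum. Therefore
$$\|\operatorname{Cov}(U,R\mid Y_{\mathbf c})\|\le\Lambda^{|\mathbf b_0|}\,\|\operatorname{Cov}(U',R\mid Y_{\mathbf c})\|.\tag{8}$$

*Using the stopping rule.* The identity in (6) also applies to $U'$. Together with Cauchy–Schwarz and the orthogonality of increments of conditional expectations, it gives
$$
\begin{aligned}
\mathbb E\|\operatorname{Cov}(U',R\mid Y_{\mathbf c})\|
&=\mathbb E\max_a\bigl|\mathbb E[R_a\mid Y_{\mathbf c\cup\mathbf b_0}]-\mathbb E[R_a\mid Y_{\mathbf c}]\bigr|\\
&\le\bigl(\Phi(\mathbf c\cup\mathbf b_0)-\Phi(\mathbf c)\bigr)^{1/2}\le\zeta^{1/2}.
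\end{aligned}
$$
Combining this with (7), (8) and Jensen's inequality,
$$J(\mathbf b,I)-J(\mathbf c,I)\le\Lambda^{|\mathbf b_1|+|\mathbf b_0|/2}\,\zeta^{1/4}\le\Lambda^k\zeta^{1/4}=\eta.$$

(b) Let $n=\lfloor\theta^{-2k}/4\rfloor$, and assume $n\ge1$, since otherwise there is nothing to prove. The state contains a fair sign $y$, and the agent earns $1$ for guessing $y$ and $0$ otherwise. The bank consists of $n$ groups of $k$ signs. Given $y$, the groups are independent, and each is uniform subject to having product $y$.

A selection with $|\mathbf c|<kn$ omits a member of some group. Let $I$ be that group, so that $\mathrm{OPT}_k(I)=1$. The selected members of $I$ are uniform and jointly independent of $y$ and the other groups. They can therefore be ignored.

Give the agent the noisy predictions of all remaining groups. Given $y$, their law $P_y$ has density $\prod_i(1+y\theta^k\sigma_i)$ with respect to the uniform law $P_0$, where $\sigma_i$ is the product of the predictions in group $i$. Hence
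$$\chi^2(P_y\,\|\,P_0)=(1+\theta^{2k})^{n-1}-1\le e^{1/4}-1.$$
By Cauchy–Schwarz, $\mathrm{TV}(P_y,P_0)\le\frac12\sqrt{e^{1/4}-1}$. The triangle inequality now gives
$$J(\mathbf c,I)\le\frac12+\frac12\mathrm{TV}(P_{+1},P_{-1})\le\frac12+\frac12\sqrt{e^{1/4}-1}<\frac45.\qquad\square$$
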